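# How Many Subsystems Can a Slow Process Separate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ fast subsystems that interact only through a hidden mode, which changes with probability about $\delta$ per step. Boyen and Koller (1999) proposed to monitor such a system by treating the subsystems as conditionally independent given the mode. The error of a single projection is then $O(n\delta\ln(1/\delta))$, which suggests that nearly $1/\delta$ subsystems can be handled. We ask how many their algorithm actually handles. For strictly positive models with identifiable modes, the worst-case answer is $\Theta(\ln(1/\delta))$. Below this scale, the long-run error tends to zero with $\delta$. Above it, the algorithm can be almost certain of a wrong mode 99% of the time. If zero probabilities are allowed, two subsystems suffice to make the error diverge as the mode slows down. We then change one set of coefficients in the update, at no extra cost, and prove that the error becomes $O(n\delta\ln^2(1/\delta))$, with or without zeros. Up to logarithmic factors, no algorithm using this representation can handle more subsystems.

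## Introduction

Consider an agent that watches many vehicles on a road. The vehicles all respond to the traffic conditions, which are hidden and change rarely. A joint distribution over the vehicles is too large to store. It is natural to store a distribution over the traffic conditions and, for each condition, a separate distribution for each vehicle.

The algorithm of Boyen and Koller (1998), hereafter BK, maintains such a belief state by alternating propagation, projection, and conditioning. Boyen and Koller (1999) showed that each projection loses little when the shared variable, which we call the *mediator*, evolves slowly. They recommended building slow aggregate variables into models for this purpose.

However, slowness has two effects. It makes each projection more accurate, and it also lets a mistake about the mediator persist for longer. Their analysis measures the first effect. We ask which effect wins, and how the answer depends on the number of subsystems.

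To our knowledge, later work does not address this question. Pfeffer (2006) studies BK under separability assumptions on the transition model. The dimension-free bounds for factored filters of Rebeschini and van Handel (2015) and Rimella and Whiteley (2022) require every component to mix well, which a slow mediator does not. Recent perturbation theorems (González et al. 2026; Del Moral & Gerber 2026) convert one-step errors into time-uniform errors, with constants that depend on the model. Our examples show that such constants cannot be uniform in the switching rate. Slow switching has been analyzed for the exact filter (Khasminskii & Zeitouni 1996; Yin & Dey 2003), and for an approximate filter of a single Gaussian hidden Markov model over a logarithmic horizon (Wen et al. 2026). Neither setting involves factoring the belief over subsystems.

We show that this factoring can cause *lock-in*. A mode that the algorithm considers unlikely receives most of its predicted probability from the possibility that it has only just begun. The algorithm therefore expects the subsystems to show signs of a recent change. If the mode began long ago, those signs are absent, and the mode is rejected again. Exact inference recovers, because it retains the hypothesis that the change is old. The projection raises the relative weight of that hypothesis to the $n$th power.

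We first show that lock-in occurs in very simple systems (Theorems 4 and 5). We then prove that, in every strictly positive system with identifiable modes, the long-run error is at most $e^{O(n)}\delta\ln^2(1/\delta)$ (Theorem 8). Thus a separation of time scales that is exponential in $n$ is both necessary and sufficient. Finally, we modify the algorithm so that a nearly linear separation suffices, and show that a linear one is needed (Theorems 9 and 10). The modification extends to hierarchies (Theorem 11).

## Approximate inference in mediated systems

In this section, we describe the systems and write out the BK update for them. All variables have finite ranges. We write $\boldsymbol D$ for KL divergence and $h$ for binary entropy, in nats.

**Definition 1** A *mediated system* consists of a Markov chain $M_t$ on $K\ge2$ *modes*, with transition matrix $P$, and subsystems $X^1_t,\dots,X^n_t$. When the mode moves from $k$ to $m$ (possibly $k=m$), the subsystems move independently, subsystem $i$ according to a stochastic matrix $T_i^{km}$. At each time $t\ge1$, each subsystem independently produces a *reading* $Y^i_t\sim O_i(\cdot\mid X^i_t)$. We assume throughout that, for some $0<\delta\le1/2$ and $0<\theta\le1$,
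$$P(m,m)\ge1-\delta,\qquad P(k,m)\ge\theta\delta\qquad\text{for all }k,m.$$

In particular, $K\le1+1/\theta$. The sensors $O_i$ are arbitrary.

**Definition 2** The system is *$\kappa$-positive* if every entry of every $T_i^{km}$ is at least $\kappa$. It is *$\gamma$-mixing* if any two rows $u,v$ of any one $T_i^{km}$ satisfy $\sum_x\min[u(x),v(x)]\ge\gamma$.

It is *$\beta$-identifiable*, where $0<\beta\le1$, if some set $J$ of at most $1/\beta$ subsystems has the following property. For each $L$, there is a rule that guesses the mode from $L$ consecutive readings of $J$. If the mode is constant over these $L$ times, the rule errs with probability at most $\beta^{-1}e^{-\beta L}$, whatever the subsystem states at the first of them.

Positivity implies mixing, and identifiability is preserved when subsystems are added. The letter $C$ denotes constants that depend only on $\theta$, $\beta$ and, where positivity is assumed, $\kappa$.

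We use the clusters $\{M,X^i\}$. A *factored* belief state thus has the form
$$\nu_t(m,x)=w_t(m)\prod_iq^i_t(x^i\mid m).$$
We assume that the initial distribution is factored and equals $\nu_0$. Propagating $\nu_{t-1}$ gives a distribution $\varphi_t$. Its projection is $\psi_t(m,x)=\bar w_t(m)\prod_i\bar q^i_t(x^i\mid m)$, where
$$\bar w_t(m)=\sum_kw_{t-1}(k)P(k,m),\qquad \bar q^i_t(\cdot\mid m)=\sum_kB_t(k\mid m)\;q^i_{t-1}(\cdot\mid k)\,T_i^{km},\tag{1}$$
and the *backward weights* are
$$B_t(k\mid m)=w_{t-1}(k)P(k,m)/\bar w_t(m).\tag{2}$$
These are also the mixing probabilities of the interacting multiple model filter (Blom & Bar-Shalom 1988). Note that $\bar w_t(m)\ge\theta\delta$.

The likelihood of mode $m$, and the algorithm's *forecast* of the readings, are
$$g_t(y\mid m)=\prod_i\big(\bar q^i_t(\cdot\mid m)O_i\big)(y^i),\qquad p_t(y)=\sum_m\bar w_t(m)g_t(y\mid m).$$
Conditioning $\psi_t$ on $Y_t$ gives $\nu_t$, with
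$$w_t(m)=\bar w_t(m)g_t(Y_t\mid m)/p_t(Y_t).\tag{3}$$
Each $q^i_t(\cdot\mid m)$ is $\bar q^i_t(\cdot\mid m)$ conditioned on $Y^i_t$; if that reading has probability zero, we leave the factor unchanged.

**Definition 3** Let $\mu_t$ be the exact belief state. The *monitoring error* is
$$\mathcal D\triangleq\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\boldsymbol E\,\boldsymbol D[\mu_t\,\|\,\nu_t].$$

We use two standard facts (Cover & Thomas 1991). First, conditioning two distributions on the same reading does not increase their expected divergence, provided that the reading is generated from the first. Second, for any event $A$,
$$\boldsymbol D[Q\,\|\,R]\ge Q(A)\ln\frac1{R(A)}-h(Q(A)).\tag{4}$$
We also use the following contraction result.

**Theorem 1 (Boyen & Koller 1998)** *If any two rows of a stochastic matrix $T$ have common mass at least $\gamma$, then $\boldsymbol D[rT\,\|\,qT]\le(1-\gamma)\boldsymbol D[r\,\|\,q]$.*

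The next lemma is the analogue, in our setting, of Theorem 7 of Boyen and Koller (1999).

**Lemma 2** *For every factored $\nu_{t-1}$, the projection error of BK satisfies*
$$\boldsymbol D[\varphi_t\,\|\,\psi_t]\le(n-1)\big(h(\delta)+\delta\ln K\big).$$

**Proof** We have
$$\varphi_t(m,x)=\sum_k\bar w_t(m)B_t(k\mid m)\prod_i\big(q^i_{t-1}(\cdot\mid k)T_i^{km}\big)(x^i).$$
Expand the product defining $\psi_t$, and keep the terms in which all subsystems use the same $k$. This shows that $\psi_t$ is at least the same sum with $B_t^n$ in place of $B_t$. By the log-sum inequality, the divergence is at most $(n-1)\boldsymbol H[M_{t-1}\mid M_t]$, computed under $w_{t-1}(k)P(k,m)$. Now apply Fano's inequality. ∎

The proof also shows that projection never removes a state from the support. Hence the true state almost surely has positive probability under $\nu_t$.

The long-run bound of Boyen and Koller (1998) divides a one-step error by the mixing rate of the whole system, which here is at most $2\delta$. Even if we could use Lemma 2 for that one-step error, the quotient would be at least of order $n\ln(1/\delta)$. A different analysis is needed.

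## Measuring the monitoring error

We compare the algorithm with an *oracle* that is told the history of the mediator. Given this history, the subsystems are exactly independent. Let $\mathcal H_t=(M_0,\dots,M_t,Y_1,\dots,Y_{t-1})$. Let $\bar r^i_t$ be the distribution of $X^i_t$ given $\mathcal H_t$, and let $r^i_t$ be the result of also conditioning on $Y_t$. The oracle's forecast is $R_t(y)=\prod_i(\bar r^i_tO_i)(y^i)$.

**Definition 4** The *subsystem error* at time $t$ is
$$e_t\triangleq\sum_i\boldsymbol E\,\boldsymbol D[\bar r^i_t\,\|\,\bar q^i_t(\cdot\mid M_t)],$$
and $\mathcal S\triangleq\limsup_N\frac1N\sum_{t\le N}e_t$.

This quantity only measures the beliefs attached to the true mode. We now show that it controls the monitoring error, with a loss of $\ln(1/\delta)$ rather than $1/\delta$. For later use, we allow other backward weights in (1). We require only that they preserve supports, as above, and that for every belief state
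$$\sum_m\bar w_t(m)\big(1-B_t(m\mid m)\big)\le\delta.\tag{5}$$
For BK, the left side is the predicted probability of a switch, so (5) holds.

**Theorem 3** *In a $\beta$-identifiable system, any such algorithm satisfies*
$$\mathcal D\le C\ln(1/\delta)\,\big(\mathcal S+\delta\ln(1/\delta)\big).$$

**Proof** We bound the error of the forecasts, and then show that a poor belief about the mode would produce poor forecasts.

*Step 1: Forecasts.* Let $\rho_t=\boldsymbol E\,\boldsymbol D[R_t\,\|\,p_t]\ge0$. By (3),
$$\ln\frac{R_t(Y_t)}{p_t(Y_t)}=\ln\frac{R_t(Y_t)}{g_t(Y_t\mid M_t)}+\ln\frac{w_t(M_t)}{\bar w_t(M_t)}.$$
By data processing, the first term has expectation at most $e_t$. Since $\bar w_t(M_t)\ge w_{t-1}(M_{t-1})P(M_{t-1},M_t)$, the second terms telescope, as in the analysis of expert tracking (Herbster & Warmuth 1998). Thus
$$\sum_{t\le N}\rho_t\le\sum_{t\le N}e_t+\boldsymbol H[M_0,\dots,M_N]\le\sum_{t\le N}e_t+\ln K+CN\delta\ln(1/\delta).\tag{6}$$

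*Step 2: Forecasts of a block.* Set $L=\lceil\beta^{-1}\ln(1/(\beta\delta))\rceil$ and $\varepsilon=(1+1/\beta)\delta L$. Condition on $\mathcal H_t$. Let $\Lambda$ be the true distribution of $Y_t,\dots,Y_{t+L-1}$. Let $\tilde\Lambda$ be the distribution obtained by repeatedly drawing readings from the algorithm's forecast and updating on them, starting from $\psi_t$. Let $A$ be the set of blocks on which the rule of Definition 2 guesses $M_t$. We claim that
$$\Lambda(A)\ge1-\varepsilon,\qquad\tilde\Lambda(A)\le\bar w_t(M_t)+\varepsilon.\tag{7}$$
The first inequality holds because a switch occurs with probability at most $(L-1)\delta$, and otherwise the rule errs with probability at most $\delta$.

For the second, let $\chi$ be the result of propagating a belief $\nu_s$ with the mode held fixed. On the variables $(M,X^J)$, equation (1) gives
$$\psi_{s+1}(m,x^J)\ge P(m,m)\,B_{s+1}(m\mid m)^{|J|}\,\chi(m,x^J).$$
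By (5) and $w_s(m)P(m,m)\le\bar w_{s+1}(m)$, the right side has total mass at least $1-(|J|+1)\delta$.

We can therefore generate $\tilde\Lambda$ as follows. Draw a state from $\psi_t$ and generate its readings. At each later step, first move $(M,X^J)$ with the mode held fixed. Then correct it to the corresponding marginal of $\psi_{s+1}$ by a maximal coupling. Draw the other subsystems from $\psi_{s+1}$ given the mode, and generate readings. By induction, the state given the readings so far has distribution $\nu_s$, so the readings have distribution $\tilde\Lambda$.

Except with probability $(|J|+1)\delta(L-1)$, no correction changes anything. The readings of $J$ then agree with those of a system whose mode is drawn from $\bar w_t$ and held fixed. For that system, $A$ has probability at most $\bar w_t(M_t)+\delta$. This proves (7).

*Step 3: The weight of the true mode.* Let $x_t=\ln(1/\bar w_t(M_t))$, which lies in $[0,x^*]$ with $x^*=\ln(1/(\theta\delta))$. The function
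$$F(x)=\ln\frac{1+\varepsilon}{e^{-x}+\varepsilon}$$
is concave, and $F(0)=0$. If $\delta$ is below a constant depending on $\theta$ and $\beta$, then $\varepsilon\le1/2$ and $F(x^*)\ge\ln(1/(2\varepsilon))\ge x^*/2$. Hence $F(x_t)\ge x_t/2$. By (4) and (7),
$$\boldsymbol D[\Lambda\,\|\,\tilde\Lambda]\ge\tfrac12(F(x_t)-\varepsilon)-h(\varepsilon)\ge x_t/4-\varepsilon-h(\varepsilon).$$
Revealing more of the mediator's history only reduces the entropy of the readings, so $\boldsymbol E\,\boldsymbol D[\Lambda\,\|\,\tilde\Lambda]\le\sum_{s=t}^{t+L-1}\rho_s$. Therefore
$$\boldsymbol E\,x_t\le4\sum_{s=t}^{t+L-1}\rho_s+C\delta\ln^2(1/\delta).\tag{8}$$
For the remaining values of $\delta$, (8) follows from $x_t\le x^*$ by enlarging $C$.

*Step 4: The whole belief.* Conditioning does not increase expected divergence, so
$$\boldsymbol E\,\boldsymbol D[\mu_t\,\|\,\nu_t]\le\boldsymbol E\ln\frac1{\psi_t(M_t,X_t)}-\boldsymbol H[M_t,X_t\mid Y_1,\dots,Y_{t-1}].$$
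The entropy is at least $\boldsymbol H[X_t\mid\mathcal H_t]$, so the right side is at most $\boldsymbol E\,x_t+e_t$. Average over $t$ and use (6) and (8). ∎

## Lock-in

We begin with the failures of BK. In both examples, the subsystems are identical and fully observed, and their next state does not depend on their current one. They therefore have the best possible mixing rate, $\gamma=1$. We will use the inequality
$$\boldsymbol E\,\boldsymbol D[\mu_t\,\|\,\nu_t]\ge\boldsymbol E\ln\frac1{w_t(M_t)}-\ln K,\tag{9}$$
which follows by marginalizing onto the mode.

**Theorem 4** *There is an identifiable system with two modes and two subsystems, whose subsystem tables do not depend on $\delta$, with the following property. For every $\delta\le1/20$, BK satisfies*
$$\lim_{t\to\infty}\Pr[w_t(M_t)\le\delta/4]=\frac1{26},\qquad \mathcal D\ge\frac1{26}\ln\frac4\delta-\ln2 .$$
*The most likely mode under $\mu_t$ is wrong with probability $O(\delta\ln(1/\delta))$.*

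**Proof** The modes are $0$ and $1$. We start at $M_0=0$ and switch with probability $\delta$. Each subsystem displays either a bit or an alarm naming a mode.

- If the mode remains $m$, it displays $m$ with probability $0.55$ and $1-m$ with probability $0.45$.
- If the mode switches to $m$, it displays an alarm naming $m$ with probability $0.8$, and each bit with probability $0.1$.

A majority vote over the last $O(\ln(1/\delta))$ readings gives the claim about $\mu_t$; for smaller $t$, guess $0$. Majority votes also give identifiability.

Let $b_t$ be the mode named by the latest alarm, or $0$ if there has been none. We claim that always
$$w_t(1-b_t)\le(\delta/4)\,w_t(b_t).$$
The left side is zero initially and after every alarm. Consider a step without an alarm, and put $b=b_{t-1}$ and $w=w_{t-1}(b)$. The predicted weight of $1-b$ consists of a new part $V=\delta w$ and an old part $U=(1-\delta)w_{t-1}(1-b)\le V/4$. Whichever two bits are seen, its unnormalized posterior weight is at most
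$$\frac{(0.55U+0.1V)^2}{U+V}\le\frac{0.2375^2}{1.25}\,V<0.0452\,\delta w,$$
since the left side increases with $U$. The predicted weight of $b$ is at most $w$, so its unnormalized posterior weight is at least
$$(0.45(1-\delta)w)^2/w>0.182\,w.$$
The ratio is less than $\delta/4$, proving the claim.

Thus $w_t(M_t)\le\delta/4$ exactly when $M_t\ne b_t$. A switch raises no alarm with probability $1/25$, so $z_t=\Pr[M_t\ne b_t]$ satisfies
$$z_t=(1-\delta)z_{t-1}+(\delta/25)(1-z_{t-1}).$$
Its limit is $1/26$. Now apply (9). ∎

After a missed alarm, the bits support the correct mode for about $1/\delta$ steps, yet no sequence of bits can change the algorithm's mind. As $\delta\to0$, the projection error tends to zero uniformly over belief states, while the monitoring error tends to infinity.

One might blame the zeros in the tables, or hope that more sensors would make a missed switch unlikely. The next theorem rules out both remedies.

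**Theorem 5** *For every $\eta\in(0,1)$ there are $\theta,c,\delta_0>0$ such that the following holds whenever $e^{-cn}\le\delta\le\delta_0$. There is a $\frac15$-positive system with three modes and $n$ binary subsystems, identifiable with an absolute constant $\beta$, for which BK satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{t\le N}\Pr[w_t(M_t)<20\delta]\ge1-\eta,\qquad\mathcal D\ge(1-\eta)\ln\frac1{20\delta}-\ln3.$$
*The subsystem tables do not depend on $\eta$, $n$ or $\delta$. The most likely mode under $\mu_t$ is wrong with probability at most $2\delta$ for $t\ge1$.*

**Proof** We use a small constant $s\le1/4$, chosen at the end. We take $\delta_0$ sufficiently small in terms of $s$ and $\eta$. The switching probabilities are
$$P(1,2)=s\delta,\qquad P(1,3)=P(2,3)=s^2\delta,\qquad P(2,1)=P(3,1)=P(3,2)=\delta/2,$$
so $\theta=s^2$. On a transition from $k$ to $m$, each subsystem displays $1$ with probability $\lambda_{km}$, where
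$$(\lambda_{km})=\begin{pmatrix}0.2&0.2&0.4\\0.2&0.4&0.4\\0.8&0.8&0.6\end{pmatrix}.$$
The diagonal entries differ, so one subsystem suffices for identifiability.

Consider one step, dropping the time index. Let $\lambda^*$ be the true parameter, let $f$ be the observed fraction of ones, and put $\lambda(m)=\sum_kB(k\mid m)\lambda_{km}$. Writing $d$ for binary KL divergence, the new weight of $m$ is proportional to
$$\bar w(m)\exp\big(-n\,d(f\,\|\,\lambda(m))\big).$$

Set $\zeta=s/100$ and $c=\zeta^4/36$. Call the step *typical* if $|f-\lambda^*|\le\zeta^2/6$. By Hoeffding's inequality, a step is atypical with conditional probability at most $2e^{-2cn}\le2\delta^2$. Guessing the mode whose diagonal entry is nearest to $f$ therefore errs with probability at most $\delta+2\delta^2$. This proves the claim about $\mu_t$.

Say that $m$ *beats* $k$ if
$$d(\lambda^*\,\|\,\lambda(k))-d(\lambda^*\,\|\,\lambda(m))\ge\zeta^2.$$
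Since $\partial_yd(x\,\|\,y)=(y-x)/(y(1-y))$, this holds whenever $\lambda(m)$ lies between $\lambda^*$ and $\lambda(k)$, at distance at least $\zeta$ from $\lambda(k)$. The displayed difference is affine in $\lambda^*$, with slope at most $\ln16<3$ in absolute value. In a typical step, a beaten mode therefore receives weight at most
$$\frac{e^{-n\zeta^2/2}}{\theta\delta}\le\frac{\delta^2e^{-cn}}\theta\le\frac{\delta^2}n.$$
The last inequality holds because $n\ge c^{-1}\ln(1/\delta_0)$ is large. Call a weight *negligible* if it is at most $\delta^2/n$.

We analyze four kinds of typical step. In each, $w$ is the belief before the step.

*(a) Mode 3 is dismissed.* Suppose that $\lambda^*=0.2$, and that either $w(1)\ge20\delta$ or $w(3)$ is negligible. In both cases $B(3\mid1)\le1/20$, so $0.2\le\lambda(1)\le0.23$. Since $\lambda(3)\ge0.4$, mode 1 beats mode 3, whose new weight is negligible.

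*(b) A switch is missed.* Suppose that the true transition is $1\to2$ and $w(3)$ is negligible. By (a), it remains negligible. We claim that the new weight of mode 2 is at most $8\delta$, outside an event of conditional probability at most $s$.

If $\lambda(2)\ge0.3$, mode 1 beats mode 2 and we are done. Otherwise $B(1\mid2)>1/2$, so
$$\bar w(2)\le2s\delta\,w(1)\le4s\delta\,\bar w(1).$$
Let $R$ be the true distribution of the readings. Since $0\le\lambda(1)-0.2\le\delta^2/(\theta n)\le1/(4n)$, we have $g(y\mid1)\ge R(y)/2$ for all $y$. By Markov's inequality, $g(Y\mid2)\le R(Y)/s$ except with probability $s$. The new odds of mode 2 against mode 1 are then at most $8\delta$.

*(c) Mode 3 takes over.* Suppose that the true transition is $2\to2$, that $w(2)\le8\delta$, and that $w(3)$ is negligible. Then $w(1)\ge1/2$ and $\bar w(2)\le9\delta$, so $B(1\mid2)\ge s/18$. Also $B(3\mid m)\le\delta/\theta$ for every $m$. Hence
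$$\lambda(1)\le0.23,\qquad\lambda(2)\le0.4-\zeta,\qquad0.4\le\lambda(3)\le0.4+\delta/\theta.$$
Here $\lambda^*=0.4$. By Pinsker's inequality, $d(\lambda^*\,\|\,\lambda(m))\ge2\zeta^2$ for $m=1,2$, whereas $d(\lambda^*\,\|\,\lambda(3))\le\zeta^2$. Mode 3 beats both others.

*(d) Mode 3 stays.* Suppose that $w(1)$ and $w(2)$ are negligible and $\lambda^*\le0.4$. Then $B(3\mid m)\ge1-2\delta/\theta$ for every $m$. Thus $0.5\le\lambda(3)\le0.6$ and $\lambda(1),\lambda(2)\ge0.7$. Again mode 3 beats both others.

We now combine these steps. Let $E_t$ be the event that $M_t=1$ and $w_t(1)\ge20\delta$. Put $Z=\lceil4/\eta\rceil$ and $L=\lceil s^{-3/2}/\delta\rceil$, and suppose that $L\le t'-t\le ZL$. Condition on $E_t$, and let $\tau$ be the next time at which the mode is not 1. Exclude the following events:

- $\tau\ge t+L$, of probability at most $2\exp(-s^{-1/2})$;
- $\tau=t+1$ or $M_{\tau+1}\ne M_\tau$, of probability at most $2\delta$;
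- a visit to mode 3 during $(t,t']$, of probability at most $2Z\sqrt s$;
- an atypical step during $(t,t']$, of probability at most $4Zs^{-3/2}\delta$;
- the exceptional event in (b) at time $\tau$, of probability at most $s$.

Then (a) applies before $\tau$, (b) at $\tau$, (c) at $\tau+1$, and (d) from then until $t'$. So $w_{t'}(1)$ is negligible and $E_{t'}$ fails.

Choose $s\le\eta/8$, and then $\delta_0$, so that the excluded probabilities sum to at most $Z^{-2}$. By Bonferroni's inequality, for every $t$,
$$\sum_{j=0}^{Z-1}\Pr[E_{t+jL}]\le1+\binom Z2Z^{-2}\le2.$$
The long-run average of $\Pr[E_t]$ is therefore at most $2/Z\le\eta/2$. The mediator leaves mode 1 with probability at most $2s\delta$ and returns with probability $\delta/2$. It thus spends a fraction at most $4s\le\eta/2$ of its time elsewhere. This proves the first assertion, and (9) gives the second. ∎

To interpret the example, let the modes be free flow, a brief slowdown, and an accident. Drivers react to a slowdown one step late. When they do, the algorithm finds that an accident explains their simultaneous reaction better, because it treats the starting time of the slowdown as independent across vehicles. It then waits for the distinctive behavior that accompanies the clearing of an accident. As there was no accident, that behavior does not appear.

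At $\delta=e^{-cn}$, all this happens while every projection error is exponentially small in $n$.

## Escape from lock-in

We now show that the exponential scale in Theorem 5 is the worst possible for positive systems. Define the *dilution* at time $t$ by
$$a_t\triangleq1-B_t(M_t\mid M_t).$$
It is the share of the true mode's predicted weight that BK attributes to a new switch. A *sojourn* is a maximal interval of times $t\ge1$ on which the mode is constant. We first bound the subsystem error by the squared dilution, and then bound the total squared dilution in a sojourn.

For distributions $u,v$ with the same support, their *Hilbert distance* is $\max\ln(u/v)-\min\ln(u/v)$ over that support. Conditioning both on one reading does not increase it. A matrix with entries in $[\kappa,1]$ contracts it by a factor of at most $(1-\kappa)/(1+\kappa)$ (Birkhoff 1957); see Atar and Zeitouni (1997) for its use in filtering. By Hoeffding's lemma applied to $\ln(u/v)$, both $\boldsymbol D[u\,\|\,v]$ and $\boldsymbol D[v\,\|\,u]$ are at most the square of this distance.

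Let $\Delta^i_t$ be the Hilbert distance between $\bar r^i_t$ and $\bar q^i_t(\cdot\mid M_t)$.

**Lemma 6** *In a $\kappa$-positive system, suppose that $M_s=\dots=M_u$, with $s\ge1$. For every possible sequence of readings and every $i$,*
$$\sum_{t=s}^u(\Delta^i_t)^2\le\kappa^{-6}\Big(1+\sum_{t=s+1}^ua_t^2\Big).$$

**Proof** All predicted subsystem distributions have entries in $[\kappa,1]$, so $\Delta^i_s\le2\ln(1/\kappa)\le\kappa^{-2}$. Mixing a fraction $a$ of one such distribution into another multiplies each entry by a number in $[1-a+a\kappa,\,1-a+a/\kappa]$. It therefore moves the distribution by a Hilbert distance of at most $a/\kappa^2$. For $s<t\le u$, we obtain
$$\Delta^i_t\le(1-\kappa)\Delta^i_{t-1}+a_t/\kappa^2.$$
By convexity, $(\Delta^i_t)^2\le(1-\kappa)(\Delta^i_{t-1})^2+\kappa^{-5}a_t^2$. Sum over $t$. ∎

The next lemma is the central one. If the readings came from the algorithm's own hypothesis about the true mode, a martingale argument would keep the dilution small. By Lemma 6, that imaginary source would then be within divergence $O(n)$ of the real one over the entire sojourn. So the real source imitates it with probability $e^{-O(n)}$.

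**Lemma 7** *Run BK on a $\kappa$-positive system. Given any history up to time $s$, let $u$ be the last time before the next switch. Then*
$$\boldsymbol E\sum_{t=s+1}^ua_t^2\le e^{Cn}.$$

**Proof** Let $m$ be the current mode and $\pi=P(m,m)$. Number the following steps $j=1,2,\dots$, and start from an arbitrary factored belief and arbitrary oracle beliefs. Run both recursions indefinitely, with the oracle told that the mode stays $m$. Independently, draw $U$ with $\Pr[U\ge j]=\pi^j$, and put $S=\sum_{j\le U}a_j^2$.

We compare two laws for $(U,Y_1,\dots,Y_U)$. Under $\mathbf R$, each $Y_j$ is drawn from the oracle's forecast $R_j$. This is the true law. Under $\mathbf Q$, it is drawn from $g_j(\cdot\mid m)$. Positivity ensures that the same readings are possible under both.

Let $v_j=\delta/\bar w_j(m)$, so that $a_j\le v_j\le1/\theta$. By (2), $\pi v_{j+1}=(1-a_{j+1})\delta/w_j(m)$. Hence
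$$\pi(v_{j+1}+a_{j+1}^2)\le\pi v_{j+1}(1+a_{j+1})\le\frac{\delta}{w_j(m)}=v_j\,\frac{p_j(Y_j)}{g_j(Y_j\mid m)}.$$
Under $\mathbf Q$, the last ratio has conditional expectation 1. (This use of posterior odds is familiar from change detection; see Shiryaev 1963.) Take expectations, multiply by $\pi^j$, and sum over $j\ge1$. The terms in $v$ telescope, giving
$$\boldsymbol E_{\mathbf Q}S=\sum_{j\ge1}\pi^j\,\boldsymbol E_{\mathbf Q}a_j^2\le\sigma,\qquad\text{where }\sigma=1+1/\theta.$$
In particular, $\mathbf Q[S\le2\sigma]\ge1/2$.

By the chain rule, data processing, and Lemma 6,
$$\boldsymbol D[\mathbf Q\,\|\,\mathbf R]=\boldsymbol E_{\mathbf Q}\sum_{j\le U}\boldsymbol D[g_j(\cdot\mid m)\,\|\,R_j]\le\boldsymbol E_{\mathbf Q}\sum_{j\le U}\sum_i(\Delta_j^i)^2\le n\kappa^{-6}(1+\sigma).$$
Inequality (4) now gives
$$\mathbf R[S\le2\sigma]\ge\alpha,\qquad\text{where }\alpha=\tfrac14\exp\big(-2n\kappa^{-6}(1+\sigma)\big).$$
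This holds for all starting beliefs.

Let $S^*$ be the supremum of $\boldsymbol E_{\mathbf R}S$ over starting beliefs. It is finite, since $S\le U$ and $\pi<1$. Stop after the first step $j\le U$ at which the partial sum exceeds $2\sigma$. Such a step exists with probability at most $1-\alpha$, and the partial sum is then at most $2\sigma+1$. Since $U$ is geometric, the remaining steps form the same experiment with new starting beliefs. Therefore
$$S^*\le2\sigma+1+(1-\alpha)S^*,$$
and $S^*\le(2\sigma+1)/\alpha\le e^{Cn}$. ∎

**Theorem 8** *In every $\kappa$-positive, $\beta$-identifiable system, BK satisfies*
$$\mathcal D\le e^{Cn}\,\delta\ln^2(1/\delta).$$

**Proof** The expected number of sojourns that begin by time $N$ is at most $1+\delta N$. Condition on the history at the start of any of them. By Lemmas 6 and 7, its expected contribution to $\sum_t\sum_i(\Delta^i_t)^2$ is at most $n\kappa^{-6}(1+e^{Cn})$. Thus $\mathcal S\le e^{Cn}\delta$, after enlarging $C$. Apply Theorem 3. ∎

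Theorems 5 and 8 answer our question. With $n\le\ln(1/\delta)/(2C)$ subsystems, the error of BK tends to zero uniformly over the class. With $n\ge\ln(1/\delta)/c$, it can tend to infinity.

## Fixed backward weights

Lock-in arises because the weights (2) overwrite the subsystem beliefs of any mode that has become unlikely. We can prevent this by holding the dilution constant.

**Definition 5** The *fixed-weight algorithm* uses (1) and (3), but replaces (2) with
$$B(m\mid m)=1-\delta,\qquad B(k\mid m)=\frac{\delta}{K-1}\quad(k\ne m).$$

The representation and the running time are those of BK. The weights are positive, so supports are preserved, and (5) holds.

**Theorem 9** *In every $\gamma$-mixing, $\beta$-identifiable system, the fixed-weight algorithm satisfies*
$$\mathcal D\le\frac{Cn}\gamma\,\delta\ln^2(1/\delta).$$
*No positivity of the subsystem tables is required.*

**Proof** In (1), keep only the term for the true previous mode:
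$$\bar q^i_t(\cdot\mid M_t)\ge B(M_{t-1}\mid M_t)\;q^i_{t-1}(\cdot\mid M_{t-1})\,T_i^{M_{t-1}M_t}.$$
The oracle uses the same matrix: $\bar r^i_t=r^i_{t-1}T_i^{M_{t-1}M_t}$. By Theorem 1,
$$\boldsymbol D[\bar r^i_t\,\|\,\bar q^i_t(\cdot\mid M_t)]\le(1-\gamma)\,\boldsymbol D[r^i_{t-1}\,\|\,q^i_{t-1}(\cdot\mid M_{t-1})]+\ln\frac1{B(M_{t-1}\mid M_t)}.$$
The last term has expectation at most $\delta(2+\ln(K/\delta))$. Conditioning on the readings does not increase expected divergence. Hence, with $e_0=0$,
$$e_t\le(1-\gamma)e_{t-1}+n\delta\big(2+\ln(K/\delta)\big).$$
Thus $\mathcal S\le Cn\gamma^{-1}\delta\ln(1/\delta)$, and Theorem 3 applies. ∎

From any given belief, BK chooses the factored distribution closest to $\varphi_t$, so fixing the weights can only increase the one-step error. Nevertheless, in the system of Theorem 4 it turns a diverging monitoring error into a vanishing one.

The linear dependence on $n$ is a property of the representation itself.

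**Theorem 10** *For all $n\ge2$ and $\delta\le1/2$, there is a $\frac14$-positive system with two modes, identifiable with an absolute constant $\beta$, in which every method that outputs factored beliefs has*
$$\mathcal D\ge(n-1)\delta/98-h(\delta).$$

**Proof** The binary mode switches with probability $\delta$. Subsystem 1 is an observed copy of $M_t$. The others are unobserved copies of $M_{t-1}$. Each copy is flipped independently with probability $1/4$.

Let $t\ge2$ and $W=(M_t,Y_1,\dots,Y_t)$. The closest product distribution is the product of the marginals, so every factored $\nu_t$ satisfies
$$\boldsymbol E\,\boldsymbol D[\mu_t\,\|\,\nu_t]\ge\sum_{i\ge2}\boldsymbol H[X^i_t\mid W]-\boldsymbol H[X^2_t,\dots,X^n_t\mid W]\ge(n-1)\,\boldsymbol I[X^2_t;M_{t-1}\mid W]-h(\delta).$$
The second inequality uses $\boldsymbol H[M_{t-1}\mid W]\le h(\delta)$.

Each mode has probability at least $\delta/3$ under $\mu_{t-1}$. Given $W$, the odds that a switch has just occurred are therefore at most $3/(1-\delta)\le6$. When a switch has occurred, the distributions of $X^2_t$ given $(W,M_{t-1})$ and given $W$ alone are thus at total variation distance at least $\frac17\cdot\frac12$. By Pinsker's inequality, the mutual information is at least $2\delta/14^2=\delta/98$. ∎

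We finally extend the modification to a hierarchy. Let the variables $A_v$ be the nodes of a rooted tree, each with its own sensor. The root is a Markov chain. A node $v$ with parent $u$ moves according to $T_v(a_v'\mid a_v,a_u,a_u')$. Suppose that each internal node $u$ has $K_u\ge2$ values and $d_u$ children, and changes value with probability at most $\delta_u\in(0,1/2]$ per step. Define $B_u$ as in Definition 5.

Beliefs have the form $\nu(a)=\prod_vq_v(a_v\mid a_{\mathrm{pa}(v)})$, and we assume again that the initial belief is exact. We propagate the root exactly, and every other factor by
$$\bar q_v(a'_v\mid a'_u)=\sum_{k,a_v}B_u(k\mid a'_u)\,q_v(a_v\mid k)\,T_v(a'_v\mid a_v,k,a'_u).$$
We then condition on the readings by message passing, which preserves the form of the belief.

**Theorem 11** *Let $p^*_t$ be the exact forecast of $Y_t$ given the earlier readings. In any such hierarchy, for every $N$,*
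$$\frac1N\sum_{t\le N}\boldsymbol E\,\boldsymbol D[p^*_t\,\|\,p_t]\le\sum_{u\text{ internal}}d_u\,\delta_u\big(2+\ln(K_u/\delta_u)\big).$$

**Proof** Let $T$ be the joint transition matrix, and let $\epsilon$ be the right side above. Expand $\psi_t=\prod_v\bar q_v$. Keep only the terms in which the label $k$ chosen at each node equals the old value chosen at its parent. This gives
$$\psi_t(a')\ge\sum_a\nu_{t-1}(a)\,T(a,a')\prod_uB_u(a_u\mid a'_u)^{d_u}.$$
By the log-sum inequality,
$$\boldsymbol E\,\boldsymbol D[\mu_{t-1}T\,\|\,\psi_t]\le\boldsymbol E\,\boldsymbol D[\mu_{t-1}\,\|\,\nu_{t-1}]+\epsilon.$$
By the chain rule, the left side equals $\boldsymbol E\,\boldsymbol D[p^*_t\,\|\,p_t]+\boldsymbol E\,\boldsymbol D[\mu_t\,\|\,\nu_t]$. Sum over $t$. ∎

This bound requires no mixing, positivity, or identifiability.

## Discussion and conclusions

Our results separate two parts of the proposal of Boyen and Koller (1999). The representation is as good as their one-step analysis suggests: a mediator with switching rate $\delta$ supports about $1/\delta$ conditionally independent subsystems, up to logarithmic factors. The algorithm that projects optimally at each step can be relied on for only $\Theta(\ln(1/\delta))$ of them, and can fail with two if the tables contain zeros. This is consistent with their theorems, which concern a single projection.

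The reason for the gap is that projection error weights each mode by the probability that the algorithm currently gives it. A mode of probability $O(\delta)$ can be described very badly at almost no cost. After a missed switch, however, recovery depends on the description of exactly that mode. Fixed backward weights protect it.

Our statements have some limits. They concern worst-case, time-averaged error, and we have not matched the constants in the two exponential bounds. We have assumed that the subsystems influence neither the mediator nor one another. For deeper hierarchies, we have bounded the error of the forecasts, but not that of the whole belief state.

For model construction, the conclusion is that a slow aggregate variable can make a large system tractable, provided that the update preserves what it has learned about the unlikely values of that variable.
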